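\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diam}{diam}

\title{A Short Proof of the Improved Linear Convergence of Barzilai-Borwein
Proximal Gradient Methods for Multiobjective Composite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Tang and Yang proved that, on strongly convex multiobjective composite
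problems, their adaptive Barzilai-Borwein proximal gradient method converges to a
Pareto solution at the $Q$-linear rate $\sqrt{1-\min_i\mu_i/(\tau L_i)}$, where
$\tau$ is the backtracking factor. We give a short proof of this theorem, with the
same hypotheses and the same constant. Earlier proofs first identify the limit
through the theory of Pareto critical points, and then estimate the distance to it
with dual multipliers. We need neither step. Each iteration contracts the distance
to every point of the new level set. Hence the level sets shrink to one point, and
this point is both the limit and a Pareto solution. The same idea also shortens the
proof of linear convergence for the method with Armijo line search.
\end{abstract}

\section{Introduction}

A multiobjective optimization problem asks for a point at which no objective can be
decreased unless another one is increased. Descent methods look for such a Pareto
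solution by taking steps that improve all the objectives together. The steepest
descent method of Fliege and Svaiter \cite{FS2000} is the basic example, and its
complexity was studied by Fliege et al.\ \cite{FVV2019}. Tanabe et al.\
\cite{TFY2019} extended it to the composite problem
\begin{equation}\tag{MCOP}\label{MCOP}
\min_{x\in\R^n}F(x),\qquad F_i:=f_i+g_i,\quad i=1,\dots,m,
\end{equation}
with smooth $f_i$ and convex, possibly nonsmooth, $g_i$.

Suppose that $f_i$ is $\mu_i$-strongly convex and $L_i$-smooth. The linear rate
obtained by Tanabe et al.\ \cite{TFY2023} depends on $\min_i\mu_i/\max_iL_i$, which
can be small even if each objective is well conditioned. Chen, Tang and Yang
\cite{CTY2023} removed this defect by giving each objective its own scaling
parameter, initialized by the rule of Barzilai and Borwein \cite{BB1988} and
increased by a factor $\tau>1$ when necessary. Their main theorem
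\cite[Theorem 4.6 and Corollary 4.3]{CTY2023} says that the iterates converge to a
Pareto solution $x^*$ and that
\[
\nm{x^{k+1}-x^*}\le\sqrt{1-\min_i\frac{\mu_i}{\tau L_i}}\;\nm{x^k-x^*},
\]
where $\tau$ may be replaced by $1$ if the $L_i$ are used as the parameters.

The proof in \cite{CTY2023}, like that of \cite[Theorem 5.3]{TFY2023}, has three
ingredients.
\begin{itemize}
\item[(a)] Accumulation points are Pareto critical. This is taken from the global
convergence theory of \cite{TFY2019}, which rests on the continuity of the solution
map of the subproblem.
\item[(b)] Under strict convexity, Pareto critical points are Pareto solutions.
\item[(c)] A weighted sum of the objectives satisfies a one-step inequality. The
weights are dual multipliers of the subproblem, supplied by Sion's minimax theorem
or by the KKT conditions.
\end{itemize}
Later treatments keep this plan. For fixed parameters, the theorem was reduced in
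\cite[Section 4.1]{CTY2024a} to \cite[Theorem 5.3]{TFY2023} by rescaling the
objectives. The majorization-minimization analysis of smooth problems in
\cite[Theorem 3.3]{CTY2024b} uses (b) and (c), and obtains (a) from an assumption
on the surrogates. Recently, Miyazaki et al.\ \cite[Lemma 3.2]{MIY2026} derived a
one-step inequality without multipliers, for convex objectives with a common
parameter. They used it to bound merit functions, and did not study the limit of
the iterates. It is natural to ask whether the one-step inequality can do the work
of (a) and (b) as well.

We show that it can. The contributions of this paper are the following.

(i) We prove the theorem of \cite{CTY2023} without (a), (b) or multipliers
(Theorem \ref{main} and Corollary \ref{fixed}). The contraction is established for
all points of a level set, before any limit is known to exist. Existence of the
limit, its Pareto optimality and the rate then follow together. The only outside
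facts used are the existence of proximal points and Cantor's intersection theorem.

(ii) By the same route we reprove the other linear convergence theorem of that
paper, \cite[Theorem 4.3]{CTY2023}, which concerns the Armijo line search
(Theorem \ref{armijo}). This part is not needed for (i).

The tools are not new. Lemma \ref{step} is a scaled, strongly convex version of the
lemma of Miyazaki et al., and is proved in the same way. The set of points that
dominate all the iterates is familiar from Fej\'er-type arguments in vector
optimization \cite{BIS2005,GS2005}. Obtaining a minimal point from nested closed
sets of vanishing diameter is the usual device for proving Ekeland's variational
principle \cite{E1979}. What is new, as far as we know, is the observation that the
one-step inequality makes the level sets such a family, so that the theory of
critical points can be left out.

Section \ref{sec2} fixes the notation and gives two elementary lemmas. Section
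\ref{sec3} recalls the methods. The convergence theorems are proved in Section
\ref{sec4}, and Section \ref{sec5} concludes.

\section{Preliminaries}\label{sec2}

We write $[m]:=\{1,\dots,m\}$, and $u\preceq v$ means $u_i\le v_i$ for all
$i\in[m]$. The following hypotheses are in force throughout. Each
$g_i:\R^n\to\R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. Each
$f_i:\R^n\to\R$ is $\mu_i$-strongly convex and $L_i$-smooth, with
$0<\mu_i\le L_i$, so that
\begin{equation}\label{quad}
\frac{\mu_i}{2}\nm{y-x}^2\le f_i(y)-f_i(x)-\ip{\nabla f_i(x),y-x}
\le\frac{L_i}{2}\nm{y-x}^2,\qquad\forall x,y\in\R^n.
\end{equation}
The initial point $x^0$ lies in $\dom F:=\{x:F_i(x)<+\infty,\ i\in[m]\}$. Given a
sequence $\{x^k\}\subset\dom F$, we denote its level sets by
\[
\Omega_k:=\{z\in\R^n:F(z)\preceq F(x^k)\}.
\]

\begin{definition}
A point $x^*\in\dom F$ is a Pareto solution of \eqref{MCOP} if
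$F(y)\preceq F(x^*)$ implies $F(y)=F(x^*)$.
\end{definition}

The first lemma is a textbook property of proximal points; see, e.g.,
\cite[Theorem 5.25]{B2017}.

\begin{lemma}\label{growth}
Let $\phi=\psi+\frac12\nm{\cdot-x}^2$, where $\psi$ is proper, convex and lower
semicontinuous. Then $\phi$ has a unique minimizer $p$, and
\[
\phi(p)+\tfrac12\nm{p-z}^2\le\phi(z),\qquad\forall z\in\R^n.
\]
\end{lemma}

\begin{proof}
The minimizer is the proximal point of $\psi$ at $x$. For $t\in(0,1)$,
\[
\phi(p)\le\phi(p+t(z-p))\le(1-t)\phi(p)+t\phi(z)-\tfrac12t(1-t)\nm{p-z}^2.
\]
Subtract $(1-t)\phi(p)$, divide by $t$, and let $t\downarrow0$.
\end{proof}

The second lemma takes the place of the theory of critical points.

\begin{lemma}\label{nested}
Suppose that $F(x^{k+1})\preceq F(x^k)$ for all $k$ and that $\diam\Omega_k\to0$.
Then $\{x^k\}$ converges to a Pareto solution $x^*$, which belongs to every
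$\Omega_k$.
\end{lemma}

\begin{proof}
The sets $\Omega_k$ are nested, they are closed by lower semicontinuity, and
$x^k\in\Omega_k$. By Cantor's intersection theorem they have exactly one common
point $x^*$, and $\nm{x^k-x^*}\le\diam\Omega_k\to0$. If $F(y)\preceq F(x^*)$, then
$y$ is also a common point, so $y=x^*$.
\end{proof}

\section{Barzilai-Borwein proximal gradient methods for MCOPs}\label{sec3}

The three methods below are those of \cite{CTY2023}. Given $x^k\in\dom F$ and
parameters $\alpha_i^k>0$, let $p^k$ be the minimizer of
\begin{equation}\label{sub}
\phi_k(x):=\max_{i\in[m]}
\frac{\ip{\nabla f_i(x^k),x-x^k}+g_i(x)-g_i(x^k)}{\alpha_i^k}
+\frac12\nm{x-x^k}^2 .
\end{equation}
The maximum is a convex and lower semicontinuous function of $x$ that vanishes at
$x^k$. Thus Lemma \ref{growth} applies to $\phi_k$, and $p^k\in\dom F$.

Fix $0<\alpha_{\min}\le\alpha_{\max}$ and a point $x^{-1}\ne x^0$. For strongly
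convex $f_i$, the Barzilai-Borwein rule reads
\begin{equation}\label{bb}
\alpha_i^k=\max\{\alpha_{\min},\min\{b_i^k,\alpha_{\max}\}\},\qquad
b_i^k:=\frac{\ip{\nabla f_i(x^k)-\nabla f_i(x^{k-1}),x^k-x^{k-1}}}
{\nm{x^k-x^{k-1}}^2},
\end{equation}
with $\alpha_i^k=\alpha_{\min}$ if $x^k=x^{k-1}$. Adding \eqref{quad} to the same
inequalities with $x$ and $y$ exchanged shows that $\mu_i\le b_i^k\le L_i$.

If a method stops because $p^k=x^k$, we regard its last step as repeated forever.
The results below therefore cover finite termination as well.

\subsection{Methods without line search}

The adaptive method accepts a step when the following test holds for every
$i\in[m]$:
\begin{equation}\label{test}
f_i(p^k)-f_i(x^k)\le\ip{\nabla f_i(x^k),p^k-x^k}
+\frac{\alpha_i^k}{2}\nm{p^k-x^k}^2 .
\end{equation}

\begin{algo}[Adaptive method, ABBPGMO]\label{alg1}
Fix $\tau>1$. For $k=0,1,\dots$:
\begin{enumerate}
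\item Set $\alpha^k$ by \eqref{bb} and compute $p^k$. Stop if $p^k=x^k$.
\item While \eqref{test} fails for some $i$, multiply $\alpha_i^k$ by $\tau$ for
each such $i$ and recompute $p^k$.
\item Set $x^{k+1}:=p^k$.
\end{enumerate}
\end{algo}

\begin{algo}[Known smoothness parameters]\label{alg2}
For $k=0,1,\dots$, compute $p^k$ with $\alpha_i^k=L_i$, $i\in[m]$. Stop if
$p^k=x^k$, and otherwise set $x^{k+1}:=p^k$.
\end{algo}

In \cite{CTY2023} the safeguard $\alpha_{\min}$ is taken sufficiently small. For
Algorithm \ref{alg1} the precise requirement, which we assume from now on, is
$\alpha_{\min}\le\tau L_i$ for all $i\in[m]$.

\begin{proposition}\label{bound}
Step 2 of Algorithm \ref{alg1} is finite, and $\alpha_i^k\le\tau L_i$ for all $i$
and $k$.
\end{proposition}

\begin{proof}
The initial value of $\alpha_i^k$ is positive and at most
$\max\{\alpha_{\min},L_i\}\le\tau L_i$. By \eqref{quad}, the test can fail for $i$
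only if $\alpha_i^k<L_i$. So $\alpha_i^k$ is multiplied finitely often and never
exceeds $\tau L_i$.
\end{proof}

\subsection{Method with line search}

\begin{algo}[Armijo method, BBPGMO]\label{alg3}
Fix $\sigma,\gamma\in(0,1)$. For $k=0,1,\dots$:
\begin{enumerate}
\item Set $\alpha^k$ by \eqref{bb} and compute $d^k:=p^k-x^k$. Stop if $d^k=0$.
\item Put $\delta_i^k:=\ip{\nabla f_i(x^k),d^k}+g_i(p^k)-g_i(x^k)$. Let $t_k$ be
the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ such that
$F_i(x^k+td^k)-F_i(x^k)\le\sigma t\delta_i^k$ for all $i\in[m]$.
\item Set $x^{k+1}:=x^k+t_kd^k$.
\end{enumerate}
\end{algo}

For this method too, \cite{CTY2023} takes $\alpha_{\min}$ small and $\alpha_{\max}$
large. We assume $\alpha_{\min}\le L_i$ and $\alpha_{\max}\ge\mu_i$ for all
$i\in[m]$, so that \eqref{bb} gives $\mu_i\le\alpha_i^k\le L_i$.

\section{Convergence rates analysis}\label{sec4}

\subsection{Linear convergence of ABBPGMO}

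We start with the one-step inequality. It concerns a single objective, namely one
that is active in \eqref{sub} at the comparison point $z$.

\begin{lemma}\label{step}
Suppose that $x^{k+1}=p^k$ and that \eqref{test} holds for all $i\in[m]$. Then
$F(x^{k+1})\preceq F(x^k)$, and for each $z\in\dom F$ there is $j\in[m]$ such that
\begin{equation}\label{key}
\frac{F_j(x^{k+1})-F_j(z)}{\alpha_j^k}+\frac12\nm{x^{k+1}-z}^2
\le\frac12\Bigl(1-\frac{\mu_j}{\alpha_j^k}\Bigr)\nm{x^k-z}^2 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{test}, for every $i\in[m]$,
\[
\frac{F_i(x^{k+1})-F_i(x^k)}{\alpha_i^k}\le\phi_k(x^{k+1})\le\phi_k(x^k)=0 .
\]
Let $j$ attain the maximum in $\phi_k(z)$. The first inequality above, Lemma
\ref{growth} and the lower bound in \eqref{quad} give
\[
\frac{F_j(x^{k+1})-F_j(x^k)}{\alpha_j^k}+\frac12\nm{x^{k+1}-z}^2
\le\phi_k(z)
\le\frac{F_j(z)-F_j(x^k)}{\alpha_j^k}
+\frac12\Bigl(1-\frac{\mu_j}{\alpha_j^k}\Bigr)\nm{x^k-z}^2 ,
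\]
which is \eqref{key}.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{main}
The iterates of Algorithm \ref{alg1} have the following properties.
\begin{itemize}
\item[\rm(i)] $\{x^k\}$ converges to a Pareto solution $x^*$.
\item[\rm(ii)] $\nm{x^{k+1}-x^*}\le\rho\nm{x^k-x^*}$ for all $k\ge0$, where
$\displaystyle\rho:=\sqrt{1-\min_{i\in[m]}\frac{\mu_i}{\tau L_i}}<1$.
\end{itemize}
\end{theorem}

\begin{proof}
If $z\in\Omega_{k+1}$, the first term of \eqref{key} is nonnegative, whatever $j$
is. Since $\alpha_j^k\le\tau L_j$, we obtain
\begin{equation}\label{contr}
\nm{x^{k+1}-z}\le\rho\nm{x^k-z},\qquad\forall z\in\Omega_{k+1}.
\end{equation}
Now let $k\ge1$ and $z\in\Omega_k$. The level sets are nested by Lemma \ref{step},
so \eqref{contr} applies to $z$ at each of the first $k$ steps. The first step
gives $\nm{x^0-z}\le\nm{x^0-x^1}+\rho\nm{x^0-z}$, and therefore
\begin{equation}\label{shrink}
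\nm{x^k-z}\le\rho^k\nm{x^0-z}\le\frac{\rho^k}{1-\rho}\nm{x^1-x^0}.
\end{equation}
Hence $\diam\Omega_k\to0$. Lemma \ref{nested} gives (i), and \eqref{contr} with
$z=x^*$ gives (ii).
\end{proof}

\begin{corollary}\label{fixed}
The iterates of Algorithm \ref{alg2} converge to a Pareto solution $x^*$, and
\[
\nm{x^{k+1}-x^*}\le\sqrt{1-\min_{i\in[m]}\frac{\mu_i}{L_i}}\;\nm{x^k-x^*},
\qquad\forall k\ge0 .
\]
\end{corollary}

\begin{proof}
The preceding proof uses only $x^{k+1}=p^k$, the test \eqref{test} and the bound
$\alpha_i^k\le\tau L_i$. Algorithm \ref{alg2} satisfies all three with $\tau=1$.
\end{proof}

\begin{remark}
The argument gives a little more than was stated. By \eqref{shrink}, the error
bound of Banach's fixed point theorem holds for $x^*$, and for every other point
that is at least as good as $x^k$ in all objectives. No convergent subsequence is
extracted, so the proof is valid in any real Hilbert space. It requires neither
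continuity of $g_i$ nor a constraint qualification on the domains of the $g_i$.
\end{remark}

\begin{remark}
Some upper bound on $\alpha_{\min}$ is necessary for (ii). If $m=n=1$,
$f_1(x)=x^2/2$, $g_1=0$ and $\alpha_{\min}>1$, then
$x^{k+1}=(1-1/\alpha_{\min})x^k$, and this factor tends to $1$ as
$\alpha_{\min}\to\infty$.
\end{remark}

\subsection{Linear convergence of BBPGMO with line search}

For Algorithm \ref{alg3}, the rate in \cite{CTY2023} is measured by a scaled form
of the merit function used in \cite{TFY2023},
\[
u(x):=\sup_{z\in\dom F}\min_{i\in[m]}\frac{F_i(x)-F_i(z)}{\mu_i}\ \ge0 .
\]
There, convergence of the iterates is proved separately, by (a), (b) and a
quasi-Fej\'er argument. Here it follows from the rate, because $u(x^k)$ bounds the
diameter of $\Omega_k$. Our proof of the rate follows the outline in
\cite{CTY2023}, with the standard comparison along a segment (cf.\ \cite{N2013}) in
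place of a second merit function.

\begin{theorem}\label{armijo}
Let $q:=\min_{i\in[m]}\mu_i/L_i$. The iterates of Algorithm \ref{alg3} have the
following properties.
\begin{itemize}
\item[\rm(i)] $\{x^k\}$ converges to a Pareto solution.
\item[\rm(ii)] $u(x^{k+1})\le\bigl(1-2\gamma\sigma(1-\sigma)q^3\bigr)u(x^k)$ for
all $k\ge0$.
\end{itemize}
\end{theorem}

\begin{proof}
(ii) Lemma \ref{growth} with $z=x^k$ gives
$\delta_i^k\le-\alpha_i^k\nm{d^k}^2\le-qL_i\nm{d^k}^2$. By \eqref{quad} and the
convexity of $g_i$, for $t\in[0,1]$,
\begin{equation}\label{ray}
F_i(x^k+td^k)-F_i(x^k)\le t\delta_i^k+\frac{L_it^2}{2}\nm{d^k}^2
\le h(t)\,\delta_i^k,\qquad h(t):=t-\frac{t^2}{2q}.
\end{equation}
Put $a:=2(1-\sigma)q$. Since $h(t)\ge\sigma t$ on $[0,a]$, any trial step $t\le a$
is accepted, and $t_k$ is well defined. We claim that
\begin{equation}\label{dec}
F_i(x^{k+1})-F_i(x^k)\le\sigma\gamma a\,\delta_i^k\le0,\qquad i\in[m].
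\end{equation}
If $t_k\ge\gamma a$, this follows from the Armijo condition. If $t_k<\gamma a$,
then $t_k=1$, because otherwise the trial $t_k/\gamma<a$ would have been accepted.
In that case $q\le1<a$. As $h$ decreases on $[q,\infty)$, we have
$h(1)\ge h(a)=\sigma a$, and \eqref{dec} follows from \eqref{ray}.

Next, let $z\in\Omega_k$. The convexity of $g_i$ and \eqref{quad} give
\begin{align*}
\phi_k(p^k)&\le\phi_k\bigl(x^k+q(z-x^k)\bigr)\\
&\le\max_{i\in[m]}\frac{q}{\alpha_i^k}
\Bigl(F_i(z)-F_i(x^k)-\frac{\mu_i}{2}\nm{z-x^k}^2\Bigr)
+\frac{q^2}{2}\nm{z-x^k}^2
\le q^2\max_{i\in[m]}\frac{F_i(z)-F_i(x^k)}{\mu_i},
\end{align*}
where the last step holds because the bracket is nonpositive and
$1/\alpha_i^k\ge q/\mu_i$. Points outside $\Omega_k$ contribute negative values to
the supremum defining $u(x^k)$ and may be ignored. Hence
$\phi_k(p^k)\le-q^2u(x^k)$, and in particular $u(x^k)$ is finite. Since
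$\delta_i^k/\mu_i\le\delta_i^k/\alpha_i^k\le\phi_k(p^k)$, inequality \eqref{dec}
yields
\[
\frac{F_i(x^{k+1})-F_i(z)}{\mu_i}
\le\frac{F_i(x^k)-F_i(z)}{\mu_i}-\sigma\gamma aq^2u(x^k),
\qquad\forall i\in[m],\ z\in\dom F.
\]
Taking the minimum over $i$ and then the supremum over $z$ proves (ii).

(i) Let $y,z\in\Omega_k$. Since $F_i$ is $\mu_i$-strongly convex,
$F_i(\frac{y+z}{2})\le F_i(x^k)-\frac{\mu_i}{8}\nm{y-z}^2$ for all $i\in[m]$. Thus
$(\diam\Omega_k)^2\le8u(x^k)$, which tends to $0$ by (ii). In view of \eqref{dec},
Lemma \ref{nested} applies.
\end{proof}

\section{Conclusions}\label{sec5}

We have proved the improved linear convergence theorem of \cite{CTY2023} from one
inequality for the subproblem and the fact that the level sets shrink to a point.
Pareto criticality, continuity of the direction map and duality play no part. The
same view covers the method with line search.

Strong convexity is what makes the level sets shrink. For merely convex objectives
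they need not do so, since the intersection of the $\Omega_k$ may contain a whole
segment. We have not treated the sublinear rates of \cite{CTY2023}, nor its results
on problems with some linear objectives.

\end{document}
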